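# Sharp Generalization Error Bounds for Iterative Algorithms on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The longer an iterative algorithm runs, the more it may overfit its training data. For smooth convex losses, the standard bound on the generalization error of gradient methods [Hardt, Recht, and Singer (2016)] is of order $\tau/n$, where $\tau$ is the sum of the stepsizes and $n$ is the sample size. We show that on a bounded domain this bound is loose by a factor as large as $\sqrt n$, and we determine the correct order. When the radius and the Lipschitz and smoothness constants equal one, the worst-case generalization error of gradient descent is of order
$$\min\Big\{1,\ \frac{\tau}{n},\ \frac1{\sqrt n}+\frac{\tau}{n^{3/2}}\Big\}.$$
We also find the sharp dependence on the smoothness constant, and show that the rate $\tau/n$ is attained in the nonsmooth limit. The upper bounds are dimension-free. They cover multi-pass stochastic gradient descent (SGD), regularized empirical risk minimization, and updates with arbitrary data-independent noise, including degenerate noise. The matching lower bound holds for every algorithm with optimization error of order $1/\tau$. Together, these results determine the optimal trade-off between optimization error and generalization error, up to absolute constants.

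## 1 Introduction

The excess risk of an algorithm for empirical risk minimization (ERM) is at most the sum of two terms. The optimization error measures how far the algorithm is from minimizing the training loss, and the generalization error measures how much the training loss understates the risk. Training longer reduces the first term and may increase the second. To decide how long to train, one needs to know how fast the second term can grow.

Pensia, Jog, and Loh [25] bounded the generalization error of noisy, iterative algorithms such as stochastic gradient Langevin dynamics (SGLD), using the mutual information inequality of Xu and Raginsky [29]. They closed with two problems: to treat algorithms with degenerate or no noise, for which mutual information may be infinite, and to prove lower bounds on the generalization error itself. Sharper bounds for Langevin algorithms [22, 20, 17] still diverge as the noise vanishes, and several information-theoretic approaches provably cannot explain the performance of gradient descent on convex losses [15].

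For smooth convex losses, the benchmark therefore remains the stability bound of Hardt et al. [16], which is of order $\tau/n$ with or without noise. Its counterpart for ERM with regularization parameter $\lambda$ is the bound $1/(\lambda n)$ [6, 27]. These bounds certify the optimal excess risk $n^{-1/2}$ only for $\tau\asymp\sqrt n$, and they are vacuous once $\tau\gtrsim n$. Lei and Ying [19] improve them when the minimum risk is small, but their rate is again $\tau/n$ when it is of constant order.

Existing lower bounds do not settle whether this rate is correct. It is tight for uniform stability [31], and for the risk when the iterates are unconstrained and drift far from the origin [30]. The trade-off of Chen et al. [9] also concerns stability. On a bounded domain, some empirical minimizers can overfit [27, 12], and large steps on nonsmooth losses can lead gradient descent to overfit [1, 26, 21]. The closest work to ours is that of Burla and Livni [8], who construct Lipschitz convex losses on which approximate empirical minimizers overfit. Their lower bound for projected gradient descent reaches constant order at $\tau\asymp n^{3/2}$, leaving a polynomial gap to the upper bound.

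We determine the worst-case generalization error on a bounded domain for every level of smoothness. For convex, $1$-Lipschitz, $H$-smooth losses on the unit ball, with $H\ge1$, it is of order
$$
\Psi(\tau):=\min\Big\{1,\ \ \frac\tau n,\ \ \frac{\sqrt{\tau(H+\sqrt n)}}{n},\ \ \frac1{\sqrt n}+\frac{H\tau}{n^{3/2}}\Big\}.\tag{1}
$$
This formula has three consequences.

1. For $H\le \sqrt n$, gradient descent keeps the optimal excess risk throughout the range $\sqrt n\le\tau\le n/H$. Its generalization error tends to zero as long as $\tau=o(n^{3/2})$.
2. For $\sqrt n\le H\le n$, constant error first occurs at $\tau\asymp n^2/H$. For $H\ge\tau$, the classical rate is attained. This closes the gap left by [8].
3. No algorithm with optimization error $1/\tau$ has a worst-case generalization error of smaller order than $\Psi(\tau)$.

For convex losses, this addresses both problems of Pensia et al., although our method is not information-theoretic. The upper bound rests on the Hoeffding decomposition of the iterate as a function of the data. On a bounded domain, the part of the iterate that depends on a single data point alone is typically of size $n^{-1/2}$ or less. A data point can reinforce the other parts only if its own gradient is sensitive to the remaining data. For smooth convex losses, that same sensitivity makes the update contract.

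Section 2 describes the setting. Section 3 contains the upper and lower bounds, and Section 4 applies them to specific algorithms. Section 5 lists what remains open. The supporting lemmas are proved in the appendices.

## 2 Problem setting

We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide absolute constants only.

### 2.1 Preliminaries

Let $S=(Z_1,\dots,Z_n)$, with $n\ge2$, be an i.i.d. sample from a distribution $\mu$ on $\mathcal Z$. For a loss $\ell$ that is integrable in its second argument, the risk and empirical risk are
$$L_\mu(w)=\mathbb E_{Z\sim\mu}\,\ell(w,Z),\qquad L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).$$
An algorithm maps $S$ and an independent random seed $\omega$ to a point $W$ of a hypothesis space $\mathcal W\subseteq\mathbb R^d$. It may depend on $\ell$, but not on $\mu$. With all minima taken over $\mathcal W$, define
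$$
\operatorname{gen}=\mathbb E[L_\mu(W)-L_S(W)],\qquad
\epsilon_{\rm opt}=\mathbb E[L_S(W)-\min L_S],\qquad
\operatorname{exc}=\mathbb E L_\mu(W)-\min L_\mu .
$$
Since $\mathbb E\min L_S\le\min L_\mu$, we have
$$\operatorname{exc}\le\operatorname{gen}+\epsilon_{\rm opt}.\tag{2}$$

The following assumption is in force throughout.

**Assumption 1.** The set $\mathcal W$ is closed, convex, and contained in $\{\|w\|\le R\}$. For every $z$, the function $\ell(\cdot,z)$ is convex on $\mathbb R^d$, its gradient is $H$-Lipschitz, and $\|\nabla\ell(w,z)\|\le L$ for $w\in\mathcal W$.

Such gradients are co-coercive [23, Theorem 2.1.5]:
$$\langle\nabla\ell(w,z)-\nabla\ell(w',z),\,w-w'\rangle\ge\frac1H\|\nabla\ell(w,z)-\nabla\ell(w',z)\|^2.\tag{3}$$

For $H\ge1$, let $\mathcal P(H)$ be the class of all problems $(\ell,\mu)$, in all dimensions, for which $\mathcal W$ is the unit ball and Assumption 1 holds with $L=R=1$.

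### 2.2 Generalization error bounds

Let $S^{(j)}$ be the sample obtained by replacing $Z_j$ with an independent copy. For any function $X$ of $(S,\omega)$, write $X^{(j)}$ for its value at $(S^{(j)},\omega)$.

**Definition 1.** The *sensitivity* $\delta(W)\ge 0$ of an output $W$ is given by
$$\delta(W)^2=\frac1n\sum_{j=1}^n\mathbb E\|W-W^{(j)}\|^2.$$

This is the on-average model stability of [19]. It controls the generalization error in two ways.

**Lemma 1.** *Every algorithm satisfies*
$$|\operatorname{gen}|\le\min\Big\{L\,\delta(W),\ \ \epsilon_{\rm opt}+\frac{2LR}{\sqrt n}+H\,\delta(W)^2\Big\}.$$

The first bound is standard. The second uses the self-bounding property of smooth functions, as in [28, 19], after subtracting the tangent plane of the loss at the risk minimizer.

### 2.3 Class of learning algorithms

Let $\Pi$ be the Euclidean projection onto $\mathcal W$. Starting from $W_0\in\mathcal W$, at step $t\le T$ we select a set $B_t\subseteq[n]$ of $b$ indices and a noise vector $\xi_t$, and set
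$$W_t=\Pi\Big(W_{t-1}-\frac{\eta_t}{b}\sum_{i\in B_t}\nabla\ell(W_{t-1},Z_i)+\xi_t\Big).\tag{4}$$
The stepsizes are deterministic and satisfy $0<\eta_t\le1/H$. We write $\tau=\sum_{t\le T}\eta_t$. The output $W$ is any fixed convex combination of the iterates, such as $W_T$ or $\overline W=\tau^{-1}\sum_t\eta_tW_t$.

**Assumption 2.** The seed $\omega=(W_0,B_1,\xi_1,\dots,B_T,\xi_T)$ is independent of $S$. There are numbers $\kappa_t$ such that, for all $i$ and $t$,
$$\mathbb P\big(i\in B_t\mid W_0,(B_s,\xi_s)_{s<t}\big)\le b\,\kappa_t .$$

Independent uniform batches have $\kappa_t=1/n$. Gradient descent is the case $b=n$ and $\xi_t=0$. The law of the noise is unrestricted.

The classical bound extends to this class.

**Lemma 2** (Hardt et al. [16]). *The algorithm (4) satisfies $|\operatorname{gen}|\le2L^2\tau/n$.*

**Remark 1.** Some bound on the iterates is needed to improve Lemma 2. Without projection, take $\ell(w,z)=-wz$ with $z$ uniform on $\{\pm1\}$. Gradient descent from $0$ outputs $\frac\tau n\sum_iZ_i$, whose generalization error is exactly $\tau/n$.

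## 3 Main results

### 3.1 Bound on sensitivity

**Theorem 1.** *Under Assumptions 1 and 2, the output of the algorithm (4) satisfies*
$$\delta(W)^2\le\frac1n\sum_{t=1}^T\Big(4\eta_tLR\sqrt{\kappa_t}+8\eta_tHR^2\kappa_t+\frac{6\eta_t^2L^2}{b}\Big).$$

For gradient descent with unit constants, this gives $\delta^2\lesssim\tau/n^{3/2}$. The classical argument gives $\delta^2\lesssim\tau^2/n^2$.

We need some notation for the proof. For square-integrable functions $X,Y:\mathcal Z^n\to\mathbb R^d$, let $\langle X,Y\rangle_*=\mathbb E_S\langle X,Y\rangle$, with associated norm $\|\cdot\|_*$. The Hoeffding decomposition [11], [24, Section 8.3] writes $X=\sum_{U\subseteq[n]}X_U$. It has the properties that $\langle X_U,Y_{U'}\rangle_*=0$ for $U\ne U'$, and that
$$D_jX:=X-\mathbb E[X\mid (Z_i)_{i\ne j}]=\sum_{U\ni j}X_U .$$
Conditioning on $(Z_i)_{i\neq j}$ shows that
$$\langle D_jX,D_jY\rangle_*=\tfrac12\,\mathbb E\langle X-X^{(j)},Y-Y^{(j)}\rangle.\tag{5}$$
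Put $\mathcal E(X,Y)=\sum_j\langle D_jX,D_jY\rangle_*$ and $\mathcal I(X)=\mathcal E(X,X)$. By (5), applying a fixed $1$-Lipschitz map to $X$ cannot increase $\mathcal I(X)$.

The main step is the following lemma, proved in Appendix A.

**Lemma 3.** *Let $w:\mathcal Z^n\to\mathcal W$ be measurable, and let $g_i=\nabla\ell(w,Z_i)$. Define*
$$J_i=\sum_{j\ne i}\|D_jg_i\|_*^2,\qquad \alpha_i=\|w_{\{i\}}\|_*,\qquad V_i=\sum_{U\ni i,\ |U|\ge2}\frac{\|w_U\|_*^2}{|U|-1}.$$
*Then $\sum_i\alpha_i^2\le R^2$ and $\sum_iV_i\le2R^2$. Moreover, for every $i$,*
$$\mathcal E(w,g_i)\ge\frac{3J_i}{4H}-L\alpha_i-HV_i .$$

*Proof of Theorem 1.* Fix $\omega$, so that the iterates are functions of $S$. Apply Lemma 3 to $w=W_{t-1}$, and let $G=\frac1b\sum_{i\in B_t}g_i$. Since $x\mapsto\Pi(x+\xi_t)$ is $1$-Lipschitz,
$$\mathcal I(W_t)\le\mathcal I(w-\eta_tG)=\mathcal I(w)-2\eta_t\mathcal E(w,G)+\eta_t^2\,\mathcal I(G).\tag{6}$$
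To bound the last term, write
$$D_jG=\frac1b\sum_{i\in B_t\setminus\{j\}}D_jg_i+\frac{\mathbf 1\{j\in B_t\}}{b}D_jg_j .$$
We use $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$, the Cauchy–Schwarz inequality, and $\|D_jg_j\|_*\le L$. Summing over $j$ gives
$$\mathcal I(G)\le\frac3{2b}\sum_{i\in B_t}J_i+\frac{3L^2}b .$$
Insert this bound and Lemma 3 into (6). For $i\in B_t$, the coefficient of $J_i$ is $\frac{3\eta_t}{2b}(\eta_t-1/H)\le0$. Hence
$$\mathcal I(W_t)\le\mathcal I(W_{t-1})+\frac{2\eta_t}b\sum_{i\in B_t}(L\alpha_i+HV_i)+\frac{3\eta_t^2L^2}b .$$

The numbers $\alpha_i$ and $V_i$ depend only on the part of the seed drawn before step $t$. Conditionally on that part, the numbers $p_i=\mathbb P(i\in B_t)/b$ sum to one and are at most $\kappa_t$. Therefore
$$\sum_ip_i\alpha_i\le\Big(\sum_ip_i\alpha_i^2\Big)^{1/2}\le R\sqrt{\kappa_t},\qquad\sum_ip_iV_i\le2R^2\kappa_t .$$
Taking expectations over $\omega$, we obtain
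$$\mathbb E\,\mathcal I(W_t)\le\mathbb E\,\mathcal I(W_{t-1})+2\eta_tLR\sqrt{\kappa_t}+4\eta_tHR^2\kappa_t+\frac{3\eta_t^2L^2}b .$$
We have $\mathcal I(W_0)=0$, and $\delta(W_t)^2=\frac2n\mathbb E\,\mathcal I(W_t)$ by (5). This proves the bound for every iterate. It extends to convex combinations because $\delta(\cdot)^2$ is convex. ∎

### 3.2 Consequences

Theorem 1, Lemma 1, and inequality (2) give the following.

**Corollary 1** (Uniform sampling). *Suppose $\kappa_t=1/n$, and let*
$$\Delta^2=\frac{4LR\,\tau}{n^{3/2}}+\frac{8HR^2\tau}{n^2}+\frac{6L^2}{bn}\sum_{t=1}^T\eta_t^2 .$$
*Then, for any law of the noise,*
$$|\operatorname{gen}|\le\min\Big\{L\Delta,\ \epsilon_{\rm opt}+\frac{2LR}{\sqrt n}+H\Delta^2\Big\},\qquad
\operatorname{exc}\le2\epsilon_{\rm opt}+\frac{2LR}{\sqrt n}+H\Delta^2 .$$

Lemma 3 also applies to regularized ERM.

**Corollary 2** (Regularized ERM). *Let $W$ minimize $L_S(w)+\frac\lambda2\|w\|^2$ over $\mathcal W$. Then*
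$$\delta(W)^2\le\frac1\lambda\Big(\frac{2LR}{n^{3/2}}+\frac{4HR^2}{n^2}\Big).$$

*Proof.* Let $G=\nabla L_S(W)$. Adding the first-order optimality conditions for $S$ and $S^{(j)}$ gives
$$\lambda\|W-W^{(j)}\|^2\le-\langle W-W^{(j)},G-G^{(j)}\rangle.\tag{7}$$
By (5) and Lemma 3,
$$\lambda\,\mathcal I(W)\le-\mathcal E(W,G)\le\frac1n\sum_i(L\alpha_i+HV_i)\le\frac{LR}{\sqrt n}+\frac{2HR^2}n .$$
Multiplying by $2/(\lambda n)$ gives the claim. ∎

### 3.3 Lower bound

The next result makes no assumption on the form of the algorithm.

**Theorem 2.** *There are absolute constants $c,C,n_0>0$ such that the following holds. Let $n\ge n_0$, $H\ge1$, and $0<\epsilon\le1/8$. Suppose an algorithm has $\epsilon_{\rm opt}\le\epsilon$ on every problem in $\mathcal P(H)$ of dimension at most $Cn^3\log n$. Then, with suprema taken over these problems,*
$$\sup\operatorname{gen}\ge c\,\Psi(1/\epsilon)\qquad\text{and}\qquad\sup\operatorname{exc}\ge c\,\Psi(1/\epsilon).$$

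In this subsection and in Appendix B, we write $\tau=1/\epsilon$. The proof uses two lemmas from that appendix. The first gives the familiar one-dimensional bounds.

**Lemma 4.** *Under the hypotheses of Theorem 2,*
$$\sup\operatorname{gen}\ge\frac3{32}\min\Big\{\frac\tau n,\frac1{\sqrt n}\Big\},\qquad\sup\operatorname{exc}\ge\frac1{8\sqrt n}.$$

The second produces problems on which all approximate empirical minimizers overfit.

**Lemma 5.** *Let $n\ge n_0$, $H\ge1$, and $\tau=1/\epsilon\ge10^5\sqrt n$. Define the positive integer*
$$m=\begin{cases}\Big\lfloor\min\Big\{\dfrac{\tau}{200\sqrt n},\ \dfrac n4\Big\}\Big\rfloor,&H\le\sqrt n,\\[3mm]
\Big\lfloor\min\Big\{\dfrac{\tau^2}{14400\,n},\ \dfrac{H\tau}{800\,n},\ \dfrac n4\Big\}\Big\rfloor,&H>\sqrt n,\end{cases}$$
*and let $q=\min\{Hm/n,\sqrt{m/n}\}$. There is a problem in $\mathcal P(H)$, of dimension $O(n^3\log n)$, for which the following holds with probability at least $1-1/n$. Every $w\in\mathcal W$ with $L_S(w)\le\min L_S+2\epsilon$ satisfies*
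$$L_\mu(w)-\min L_\mu\ge q/1800 .$$

*Proof of Theorem 2.* If $\tau<10^5\sqrt n$, then $\Psi(\tau)\le\tau/n\le10^5\min\{\tau/n,n^{-1/2}\}$, and Lemma 4 suffices.

Otherwise, run the algorithm on the problem of Lemma 5. By Markov's inequality, its output is $2\epsilon$-optimal with probability at least $1/2$. Thus, with probability at least $1/4$, its risk exceeds the minimum by at least $q/1800$. It follows that $\operatorname{exc}\ge q/7200$, and that $\operatorname{gen}\ge q/7200-\epsilon$ by (2). Lemma 4 gives $\sup\operatorname{gen}\ge\epsilon$, so $\sup\operatorname{gen}\ge q/14400$. Using Lemma 4 again, both suprema are $\gtrsim n^{-1/2}+q$.

It remains to compare this quantity with $\Psi$. If $H\le\sqrt n$, then $m/n\asymp\min\{1,\tau/n^{3/2}\}$, so
$$n^{-1/2}+q\gtrsim\min\Big\{1,\ \frac{\sqrt\tau}{n^{3/4}},\ \frac1{\sqrt n}+\frac{H\tau}{n^{3/2}}\Big\}\gtrsim\Psi(\tau).$$
If $H>\sqrt n$, then $q=\sqrt{m/n}\asymp\min\{1,\tau/n,\sqrt{H\tau}/n\}\gtrsim\Psi(\tau)$. ∎

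### 3.4 Sharp rates

We now combine the upper and lower bounds.

**Theorem 3.** *Let $n\ge n_0$, $H\ge1$, and $\tau\ge32$. Consider any of the following algorithms.*

*(a) Gradient descent with $\eta_t\le1/H$, $\sum_t\eta_t=\tau$, and output $W_T$ or $\overline W$.*

*(b) The algorithm (4) with $\eta_t\le1/(2H)$, $\sum_t\eta_t=\tau$, and output $\overline W$. Here the components of the seed are independent, the batches are uniform, the noise is centered, and*
$$\Big(\frac1b-\frac1n\Big)\sum_t\eta_t^2+\sum_t\mathbb E\|\xi_t\|^2\le1.\tag{8}$$

*(c) Regularized ERM with $\lambda=1/\tau$.*

*Then $\epsilon_{\rm opt}\le4/\tau$ on all of $\mathcal P(H)$, and*
$$\sup_{\mathcal P(H)}|\operatorname{gen}|\asymp\Psi(\tau).$$
*If $\tau\ge\sqrt n$, then also $\sup_{\mathcal P(H)}\operatorname{exc}\asymp\Psi(\tau)$.*

*Proof.* For (a) and (b), the bound on $\epsilon_{\rm opt}$ follows from Lemma 7 in Appendix C. For (c), we have $\epsilon_{\rm opt}\le\lambda/2$. The lower bounds now follow from Theorem 2 with $\epsilon=4/\tau$, since $\Psi(\tau/4)\ge\Psi(\tau)/4$.

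For the upper bound, we treat the four terms of (1) in order. First, $|\operatorname{gen}|\le\delta(W)\le2$.

Second, $|\operatorname{gen}|\le2\tau/n$. This is Lemma 2 in cases (a) and (b). In case (c), inequality (7) and the monotonicity of the gradients give $\|W-W^{(j)}\|\le2/(\lambda n)$. If $\tau\le\sqrt n$, then $\Psi(\tau)=\tau/n$ and we are done, so assume $\tau\ge\sqrt n$.

Third, in cases (a) and (b) we have $\frac1b\sum_t\eta_t^2\le1+\tau/n\le2\tau/\sqrt n$. In all three cases, Corollaries 1 and 2 and Theorem 1 therefore give
$$|\operatorname{gen}|^2\le\delta(W)^2\le\frac{16\,\tau(H+\sqrt n)}{n^2}.$$

Fourth, if $H\le\sqrt n$, Lemma 1 yields $|\operatorname{gen}|\le6/\sqrt n+32H\tau/n^{3/2}$. If $H>\sqrt n$, the fourth term of (1) exceeds the second, and there is nothing to prove.

Thus $|\operatorname{gen}|\le32\Psi(\tau)$. For $\tau\ge\sqrt n$, we have $\epsilon_{\rm opt}\le4/\sqrt n\le4\Psi(\tau)$, so (2) gives the bound on the excess risk. ∎

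## 4 Examples

In this section, $L=R=1$ and $H\ge1$.

### 4.1 Multi-pass SGD

Take $b=1$, no noise, and the usual stepsize $\eta=T^{-1/2}$, with $T\ge4H^2$. Then (8) holds and $\tau=\sqrt T$. For $H=1$ and large $T$, Theorem 3 gives the following orders for the generalization error of $\overline W$.

| Number of steps | Bound of Lemma 2 | True worst case |
|---|---|---|
| $T\le n$ | $\sqrt T/n$ | $\sqrt T/n$ |
| $n\le T\le n^2$ | $\sqrt T/n$ | $1/\sqrt n$ |
| $n^2\le T\le n^3$ | vacuous | $\sqrt{T/n^3}$ |
| $T\ge n^3$ | vacuous | $1$ |

One may instead keep the one-pass stepsize $\eta=n^{-1/2}\le1/(2H)$ and run $K$ epochs, so that $T=Kn$. Then $\Delta^2\le14K/n$, and Lemma 7 gives $\epsilon_{\rm opt}\le4/\sqrt n$. By Corollary 1,
$$\operatorname{exc}\le\frac{10}{\sqrt n}+\frac{14HK}n .$$
The optimal rate thus persists for $\sqrt n/H$ epochs. Lemma 2 gives the bound $2K/\sqrt n$, which certifies this rate only for a constant number of epochs.

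Theorem 1 also covers random reshuffling. Within an epoch, $\kappa_t$ takes the values $1/n,1/(n-1),\dots,1$. Hence, for a constant stepsize,
$$|\operatorname{gen}|^2\le\frac Kn\Big(8\eta\sqrt n+8\eta H(1+\log n)+6\eta^2n\Big).$$

### 4.2 SGLD and perturbed SGD

Take $b=1$ and $\eta=(2T)^{-1/2}\le1/(2H)$. Condition (8) holds for projected SGLD with $\xi_t\sim N(0,I_d/(2dT))$, which is the scale of noise used for convex losses in [25]. It also holds for the projected version of perturbed SGD [14], where $\xi_t$ is uniform on the sphere of radius $\eta$. This is the degenerate noise that the mutual information analysis could not treat. In both cases, the worst-case generalization error of $\overline W$ is of order $\Psi(\sqrt T)$. For larger noise, Corollary 1 remains valid as an upper bound.

### 4.3 Nonsmooth losses

For Lipschitz convex losses, Bassily et al. [3] bound the generalization error of projected subgradient descent by $O(\eta\sqrt T+\eta T/n)$. The term $\eta\sqrt T$ is known to be necessary in the resulting risk bound [1]. We now show that the other term is necessary as well.

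The bound is informative only when $\eta\sqrt T\le1$. In that case, $H=1/\eta$ satisfies $H\ge\tau$, and (1) reduces to $\min\{1,\tau/n\}$. For $\eta T\ge32$, Theorem 3(a) then provides a Lipschitz convex problem on the unit ball with
$$\operatorname{gen}\gtrsim\min\{1,\eta T/n\}.$$
In the same way, Theorem 3(c) with $H=1/\lambda$ shows that the bound $\min\{1,1/(\lambda n)\}$ for regularized ERM is tight on the unit ball for $\lambda\le1/32$. Thus the worst-case generalization error vanishes exactly when $\lambda\gg n^{-1}$ for Lipschitz losses, and exactly when $\lambda\gg n^{-3/2}$ for losses that are also $1$-smooth.

### 4.4 Accelerated gradient descent

The projected accelerated gradient method has $\epsilon_{\rm opt}\le8H/T^2$ [4, Theorem 4.4]. For $T^2\ge64H$, Theorem 2 shows that its worst-case generalization error is $\gtrsim\Psi(T^2/H)$. For $H=1$, it can therefore incur constant excess risk after order $n^{3/4}$ steps. We do not prove a matching upper bound for this method, which is known to be unstable [2].

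## 5 Conclusion

We have determined, up to absolute constants, how much an algorithm must overfit in the worst case in order to minimize a convex empirical risk to a given accuracy on the unit ball. Gradient descent, SGD with its usual stepsize, their mildly noisy variants, and regularized ERM all attain this limit. For smooth losses, they can be trained much longer than uniform stability suggests.

Several questions remain. When (8) fails, as for SGD with a fixed stepsize and many epochs, we do not know whether Corollary 1 is sharp, since noise may delay overfitting further. Our bounds hold in expectation, and it would be useful to have versions with logarithmic dependence on the confidence level. We have not optimized the dimension of the hard problems. Finally, our upper bounds rely on convexity, whereas the mutual information bounds of [25] do not.

## References

[1] I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

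[2] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

[3] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

[4] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2009.

[5] A. Belovs. Span programs for functions with constant-sized 1-certificates. *STOC*, 2012.

[6] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[7] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

[8] T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. Preprint, 2026.

[9] Y. Chen, C. Jin, and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. Preprint, 2018.

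[10] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[11] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

[12] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[13] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.

[14] R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*, 2015.

[15] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy, and G. K. Dziugaite. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. *ALT*, 2023.

[16] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

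[17] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.

[18] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

[19] Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

[20] J. Li, X. Luo, and M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*, 2020.

[21] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.

[22] W. Mou, L. Wang, X. Zhai, and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. *COLT*, 2018.

[23] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

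[24] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[25] A. Pensia, V. Jog, and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. arXiv:1801.04295, 2018.

[26] M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

[27] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[28] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[29] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

[30] P. Zhang, J. Teng, and J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. Preprint, 2023.

[31] Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen, and M. Goswami. Stability of SGD: Tightness analysis and improved bounds. *UAI*, 2022.

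## Appendix A: Supporting lemmas for the upper bounds

### A.1 Proof of Lemma 1

The variable $W^{(j)}$ has the law of $W$ and is independent of $Z_j$. Hence
$$\operatorname{gen}=\frac1n\sum_j\mathbb E\big[\ell(W^{(j)},Z_j)-\ell(W,Z_j)\big],$$
which gives $|\operatorname{gen}|\le L\delta(W)$.

For the second bound, let $w^*$ minimize $L_\mu$ over $\mathcal W$, and define
$$\tilde\ell(w,z)=\ell(w,z)-\ell(w^*,z)-\langle\nabla\ell(w^*,z),w-w^*\rangle .$$
This function is nonnegative and $H$-smooth on $\mathbb R^d$, so $\|\nabla\tilde\ell\|^2\le2H\tilde\ell$. Its square root is therefore $\sqrt{H/2}$-Lipschitz in $w$. Put
$$P=\frac1n\sum_j\mathbb E\,\tilde\ell(W^{(j)},Z_j),\qquad Q=\frac1n\sum_j\mathbb E\,\tilde\ell(W,Z_j).$$
Minkowski's inequality gives $|\sqrt P-\sqrt Q|\le x:=\sqrt{H/2}\,\delta(W)$. Consequently,
$$|P-Q|\le2x\sqrt Q+x^2\le Q+H\delta(W)^2.$$

Next, $\operatorname{gen}=P-Q+\chi$, where
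$$\chi=\mathbb E\langle\nabla L_\mu(w^*)-\nabla L_S(w^*),\,W-w^*\rangle .$$
The first vector in this inner product has mean zero, so $W-w^*$ may be replaced by $W$. Its second moment is at most $L^2/n$, so $|\chi|\le LR/\sqrt n$. Finally, by the optimality of $w^*$,
$$Q=\mathbb EL_S(W)-L_\mu(w^*)-\mathbb E\langle\nabla L_\mu(w^*),W-w^*\rangle+\chi\le\epsilon_{\rm opt}+|\chi| .$$
Combining these bounds proves the lemma. ∎

### A.2 Proof of Lemma 2

By (3), each map $w\mapsto w-\eta_t\nabla\ell(w,z)$ is $1$-Lipschitz. So is any average of such maps and the identity. Separating the term $i=j$ in (4), we obtain
$$\|W_t-W_t^{(j)}\|\le\|W_{t-1}-W_{t-1}^{(j)}\|+\frac{2\eta_tL}b\,\mathbf 1\{j\in B_t\}.$$
Summing over $j$ and $t$ gives $\sum_j\|W-W^{(j)}\|\le2L\tau$. The first identity in Appendix A.1 finishes the proof. ∎

### A.3 Proof of Lemma 3

By orthogonality, $\sum_U\|w_U\|_*^2=\|w\|_*^2\le R^2$. This gives $\sum_i\alpha_i^2\le R^2$ and
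$$\sum_iV_i=\sum_{|U|\ge2}\frac{|U|}{|U|-1}\|w_U\|_*^2\le2R^2.$$

For $j\ne i$, we have $g_i^{(j)}=\nabla\ell(w^{(j)},Z_i)$. Hence (3) and (5) imply
$$\sum_{j\ne i}\langle D_jw,D_jg_i\rangle_*\ge\frac{J_i}H.\tag{9}$$

For the term $j=i$, observe that
$$J_i=\sum_U|U\setminus\{i\}|\,\|(g_i)_U\|_*^2\ge\sum_{U\ni i}(|U|-1)\|(g_i)_U\|_*^2 .$$
Separate the set $U=\{i\}$, and apply the Cauchy–Schwarz inequality with weights $|U|-1$ to the other sets. This yields
$$|\langle D_iw,D_ig_i\rangle_*|=\Big|\sum_{U\ni i}\langle w_U,(g_i)_U\rangle_*\Big|\le L\alpha_i+\sqrt{V_iJ_i}\le L\alpha_i+HV_i+\frac{J_i}{4H}.\tag{10}$$
Inequalities (9) and (10) prove the lemma. ∎

Estimate (10) is related, by duality, to the second-moment bounds for sums of weakly dependent terms in [13, 7]. Here the dependence $J_i$ need not be small, because (9) absorbs it.

## Appendix B: Supporting lemmas for the lower bound

Throughout this appendix, $n_0$ is a sufficiently large absolute constant.

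### B.1 Proof of Lemma 4

Take $d=1$ and $\ell(w,z)=-wz$, where $z\in\{\pm1\}$ has mean $\theta$. Let $M(\theta)=\mathbb E_\theta W$, which is a polynomial in $\theta$. Differentiating the likelihood, as in the fingerprinting argument of [10], gives
$$\operatorname{gen}(\theta)=\frac1n\,\mathbb E_\theta\Big[W\sum_i(Z_i-\theta)\Big]=\frac{1-\theta^2}nM'(\theta).$$
Also, $\operatorname{exc}(\theta)=|\theta|-\theta M(\theta)$.

Let $\epsilon'=\max\{\epsilon,n^{-1/2}\}\le1/8$, so that $1/(n\epsilon')=\min\{\tau/n,n^{-1/2}\}\le\epsilon'$. If $\operatorname{gen}(\theta)>\epsilon'$ for some $\theta$, the first claim holds. Otherwise, (2) gives $\operatorname{exc}(\pm4\epsilon')\le2\epsilon'$. Then $M(4\epsilon')\ge1/2$ and $M(-4\epsilon')\le-1/2$. By the mean value theorem, $M'(\theta)\ge1/(8\epsilon')$ for some $|\theta|\le1/2$. At this point, $\operatorname{gen}(\theta)\ge3/(32n\epsilon')$.

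For the second claim, let $\theta=1/(4\sqrt n)$. The relative entropy between the laws of $S$ under $\theta$ and $-\theta$ is at most $3n\theta^2=3/16$. Pinsker's inequality gives $M(\theta)-M(-\theta)\le1$. Hence $\operatorname{exc}(\theta)+\operatorname{exc}(-\theta)\ge\theta$. ∎

### B.2 Encoding the sample

Let $N=n^3$ and $\gamma=1/100$. The letters $A$ and $A'$ denote $n$-element subsets of $[N]$. We encode $A$ by a vector $\varphi_A$ spread over the small subsets of $A$. The construction resembles the learning graphs of Belovs [5].

**Lemma 6.** *Let $n\ge n_0$, and let $1\le m\le n/4$ be an integer. For some $d'=O(n^3\log n)$, there are vectors $a,\varphi_A,\psi_A,y_{z,A}\in\mathbb R^{d'}$, with $z\in[N]$, that have the following properties.*

1. *$\|\varphi_A\|\le1$, $\|\psi_A\|\le3$, $\|a\|\le3\sqrt m$, and $\langle a,\varphi_A\rangle\ge1-\gamma$.*
2. *$\langle\psi_A,\varphi_{A'}\rangle\ge1-\gamma-2m|A\setminus A'|/n$.*
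3. *$\langle y_{z,A},\varphi_{A'}\rangle\le\gamma$ whenever $z\in A'$.*
4. *$\|y_{z,A}\|\le3\sqrt{n/m}$ for $z\notin A$, and $\big\|\psi_A-\frac1{N-n}\sum_{z\notin A}y_{z,A}\big\|\le\gamma$.*
5. *$\|y_{z,A}\|\le5\sqrt{nm}$ for $z\in A$, and $\frac1n\sum_{z\in A}y_{z,A}=a-\psi_A$.*

*Proof.* We first work in the space with orthonormal basis $\{e_U:U\subseteq[N],\ |U|\le2m\}$, and reduce the dimension at the end.

*Step 1: The encoding.* Define
$$\rho_k=\frac1{4\sqrt{m(k+1)}},\qquad c_k=\sqrt{\rho_k\Big/\binom nk},\qquad\varphi_A=\sum_{U\subseteq A,\ |U|\le2m}c_{|U|}e_U,\qquad f_U=\frac{e_U}{c_{|U|}} .$$
Then $\|\varphi_A\|^2=\sum_{k=0}^{2m}\rho_k\le\sqrt3/2$, and
$$\langle f_U,\varphi_{A'}\rangle=\mathbf 1\{U\subseteq A'\}.\tag{11}$$

For $B\subseteq[N]$, $z\notin B$, and $k<2m$, let $p_k(B)$ and $p_k(B;z)$ be the averages of $f_U$ and of $f_{U\cup\{z\}}$ over the $k$-element subsets $U$ of $B$. Their squared norms are
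$$\|p_k(B)\|^2=\frac{\binom nk}{\rho_k\binom{|B|}k},\qquad\|p_k(B;z)\|^2=\frac{\binom n{k+1}}{\rho_{k+1}\binom{|B|}k}.\tag{12}$$
By (11),
$$\langle p_k(B)-p_k(B;z),\,\varphi_{A'}\rangle=0\qquad\text{whenever }z\in A'.\tag{13}$$

Set $a=f_\emptyset$ and $\psi_A=\frac1m\sum_{k=m}^{2m-1}p_k(A)$. Then $\|a\|^2=4\sqrt m$, $\langle a,\varphi_A\rangle=1$, and $\|\psi_A\|^2\le4\sqrt2$. By (11), $\langle p_k(A),\varphi_{A'}\rangle$ is the probability that a random $k$-element subset of $A$ lies in $A'$. A union bound therefore gives
$$\langle\psi_A,\varphi_{A'}\rangle\ge1-2m|A\setminus A'|/n.$$

*Step 2: Points outside $A$.* For $z\notin A$, let
$$r_{z,A}=\frac1m\sum_{k=m}^{2m-1}p_k(A;z),\qquad y_{z,A}=\psi_A-r_{z,A}.$$
By (12),
$$\|r_{z,A}\|^2=\frac1{m^2}\sum_{k=m}^{2m-1}\frac{n-k}{k+1}\cdot4\sqrt{m(k+2)}\le\frac{7n}m .$$
For fixed $A$, the vectors $r_{z,A}$ are orthogonal to each other and to $\psi_A$. Since $n/m\ge4$, we obtain $\|y_{z,A}\|^2\le8.5\,n/m$. The residual vector in property 4 is the average of the $r_{z,A}$, so its norm is at most $\sqrt{7n/(N-n)}\le\gamma/2$.

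*Step 3: Points inside $A$.* For $z\in A$, let
$$y_{z,A}=\frac1m\sum_{l=m}^{2m-1}\ \sum_{k=0}^{l-1}\big[p_k(A\setminus\{z\})-p_k(A\setminus\{z\};z)\big].$$
Averaged over $z\in A$, the bracket becomes $p_k(A)-p_{k+1}(A)$. The inner sum then telescopes, which proves the identity in property 5.

For fixed $z$, all the vectors in an inner sum are mutually orthogonal. By (12), the squared norm of an inner sum is at most
$$\sum_{k=0}^{2m-2}\Big[\frac n{(n-k)\rho_k}+\frac n{(k+1)\rho_{k+1}}\Big]\le16\sqrt2\,m^2+4n\sqrt{2m}\sum_{k=0}^{2m-2}\frac1{\sqrt{k+1}}\le22\,nm .$$
Hence $\|y_{z,A}\|^2\le22nm$. In both Step 2 and Step 3, (13) shows that $\langle y_{z,A},\varphi_{A'}\rangle=0$ for $z\in A'$.

*Step 4: Dimension reduction.* We use the Johnson–Lindenstrauss lemma [18] in the following form. For any $M\ge2$ vectors and any $\beta\in(0,1)$, there is a linear map into dimension $O(\beta^{-2}\log M)$ that changes each inner product $\langle x,x'\rangle$ among them by at most $\beta\|x\|\|x'\|$.

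Apply it with $\beta=\gamma/(3n)$ to all the vectors $a,\varphi_A,\psi_A,y_{z,A}$ and to the residuals in property 4. Here $\log M=O(n\log n)$, so the new dimension is $O(n^3\log n)$. Linear identities are preserved, and squared norms grow by a factor of at most $1.01$. All the vectors have norm at most $3n$, so their inner products with any $\varphi_{A'}$ change by at most $\gamma$. The images satisfy properties 1–5. ∎

### B.3 Proof of Lemma 5

Let $\mu$ be uniform on $[N]$, and take the vectors of Lemma 6. With probability at least $1-1/n$, the sample consists of $n$ distinct points. We assume this event and write $A$ for the set of sample points.

**A penalty that detects the encoding.** For $r\ge0$, define the Huber function
$$h(r)=\max_{0\le s\le1/3}\Big(sr-\frac{s^2}H\Big).\tag{14}$$
It is convex and nondecreasing. It equals $Hr^2/4$ for $r\le2/(3H)$, and it satisfies $h(r)\ge\min\{Hr^2/4,\,r/6\}$ for all $r$. For a closed convex set $\mathcal K$, the function $h(\operatorname{dist}(\cdot,\mathcal K))$ is a Moreau envelope of $\frac13\operatorname{dist}(\cdot,\mathcal K)$. It is convex, $\frac13$-Lipschitz, and $\frac H2$-smooth.

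Let
$$\mathcal K_z=\operatorname{conv}\big(\{0\}\cup\{\varphi_{A'}:z\in A'\}\big).$$
As in the construction of Feldman [12], the penalty $h(\operatorname{dist}(\cdot,\mathcal K_z))$ vanishes on the encoding of every sample that contains $z$. Property 3 implies that, for all $v$,
$$\langle y_{z,A},v\rangle\le\gamma+\|y_{z,A}\|\operatorname{dist}(v,\mathcal K_z).\tag{15}$$

Suppose $\|v\|\le1$ and $\langle\psi_A,v\rangle\ge1/4$. Averaging (15) over $z\notin A$ and using property 4, we obtain
$$\mathbb E_{z\sim\mu}\operatorname{dist}(v,\mathcal K_z)\ge\frac{N-n}N\cdot\frac{1/4-2\gamma}3\sqrt{\frac mn}\ge\frac1{15}\sqrt{\frac mn}.$$
By Jensen's inequality,
$$\|v\|\le1\ \text{ and }\ \langle\psi_A,v\rangle\ge\frac14\quad\Longrightarrow\quad\mathbb E_{z\sim\mu}\,h(\operatorname{dist}(v,\mathcal K_z))\ge\frac q{900}.\tag{16}$$

It remains to add terms to the loss that force $\langle\psi_A,v\rangle\ge1/4$. In both cases below, $\ell(0,z)=0$, and hence $\min L_\mu\le0$.

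**Case 1: $H\le\sqrt n$.** We use two blocks of parameters, one to record the sample and one to overfit it. This device also appears in [26, 21, 8]. Write $w=(u,v)\in\mathbb R^N\times\mathbb R^{d'}$. Let $x_{A'}=n^{-1/2}\mathbf 1_{A'}\in\mathbb R^N$, and define
$$\mathcal K=\operatorname{conv}\Big(\{0\}\cup\big\{\tfrac12(x_{A'},\varphi_{A'}):|A'|=n\big\}\Big).$$
The loss is
$$\ell(w,z)=h(\operatorname{dist}(v,\mathcal K_z))+h(\operatorname{dist}(w,\mathcal K))-\frac{u_z}3 .$$
It is convex, $1$-Lipschitz, and $H$-smooth. With $s=1/(3\sqrt n)$, the empirical mean of its last term is $-s\langle u,x_A\rangle$.

The point $\frac12(x_A,\varphi_A)+\frac{2s}H(x_A,0)$ lies in the unit ball. Its second block lies in $\mathcal K_z$ for every $z\in A$. Therefore
$$\min L_S\le h\Big(\frac{2s}H\Big)-\frac s2-\frac{2s^2}H=-\frac s2-\frac{s^2}H .$$

Now let $w$ be $2\epsilon$-optimal. Let $(\bar u,\bar v)$ be its projection onto $\mathcal K$, and let $r=\operatorname{dist}(w,\mathcal K)$. Since $L_S(w)\ge h(r)-sr-s\langle\bar u,x_A\rangle$, we have
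$$\Big[h(r)-sr+\frac{s^2}H\Big]+s\Big[\frac12-\langle\bar u,x_A\rangle\Big]\le2\epsilon .$$
Both brackets are nonnegative. Using the slope $2s$ in (14), the first bracket is at least $sr-3s^2/H$. It follows that
$$r\le6\epsilon\sqrt n+\frac1{\sqrt n},\qquad\frac12-\langle\bar u,x_A\rangle\le6\epsilon\sqrt n .\tag{17}$$

Next, consider the affine inequality
$$\langle\psi_A,\bar v\rangle\ge\frac{1-\gamma}2-2m\Big(\frac12-\langle\bar u,x_A\rangle\Big).$$
It holds at the origin because $m\ge1$. It holds at each point $\frac12(x_{A'},\varphi_{A'})$ by property 2. Hence it holds on all of $\mathcal K$. Combining it with (17), $\|\psi_A\|\le3$, and $m\epsilon\sqrt n\le1/200$, we find
$$\langle\psi_A,v\rangle\ge\langle\psi_A,\bar v\rangle-3r\ge\frac{1-\gamma}2-30\,m\epsilon\sqrt n-\frac3{\sqrt n}\ge\frac14 .$$
Since $\mathbb E_{z\sim\mu}u_z\le N^{-1/2}$ and $q\ge1/n$, implication (16) gives
$$L_\mu(w)\ge\frac q{900}-\frac1{3n^{3/2}}\ge\frac q{1800}.$$

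**Case 2: $H>\sqrt n$.** Here $q=\sqrt{m/n}$, and a single block $w=v\in\mathbb R^{d'}$ suffices. Let $\lambda=8\epsilon$ and $\Gamma=5\sqrt{nm}$, and define
$$\ell(v,z)=h(\operatorname{dist}(v,\mathcal K_z))-\lambda\langle a,v\rangle .$$
The choice of $m$ and the condition $\tau\ge10^5\sqrt n$ give
$$\lambda\Gamma\le\frac13,\qquad\lambda\Gamma^2\le\frac H4,\qquad\lambda\|a\|\le24\epsilon\sqrt m\le\frac q{1800}.$$
In particular, the problem belongs to $\mathcal P(H)$. By property 1,
$$\min L_S\le L_S(\varphi_A)\le-\lambda(1-\gamma).$$

Using the slope $\lambda\Gamma$ in (14) gives $h(r)\ge\lambda\Gamma r-\lambda/4$. Averaging (15) over $z\in A$ and using property 5 gives
$$\frac\Gamma n\sum_{z\in A}\operatorname{dist}(v,\mathcal K_z)\ge\langle a-\psi_A,v\rangle-\gamma .$$
Hence every $v$ satisfies
$$L_S(v)\ge-\lambda\Big(\langle\psi_A,v\rangle+\gamma+\frac14\Big).$$
Since $2\epsilon=\lambda/4$, every $2\epsilon$-optimal $v$ has $\langle\psi_A,v\rangle\ge\frac12-2\gamma\ge\frac14$. By (16),
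$$L_\mu(v)\ge\frac q{900}-\lambda\|a\|\ge\frac q{1800}.$$
This completes the proof. ∎

## Appendix C: Optimization error bounds

The following standard estimate is included for completeness.

**Lemma 7.** *In the algorithm (4), suppose that $\eta_t\le1/(2H)$, the components of the seed are independent, the batches are uniform, and the noise is centered. Then the output $\overline W$ satisfies*
$$\epsilon_{\rm opt}\le\frac1\tau\Big(2R^2+2L^2\Big(\frac1b-\frac1n\Big)\sum_t\eta_t^2+\sum_t\mathbb E\|\xi_t\|^2\Big).$$
*For gradient descent with $\eta_t\le1/H$, both $\overline W$ and $W_T$ satisfy $\epsilon_{\rm opt}\le2R^2/\tau$.*

*Proof.* Fix $S$, and write $W_t=\Pi(W_{t-1}-\eta_t\nabla L_S(W_{t-1})+\zeta_t)$. The vector $\zeta_t$ is centered given the past. The variance formula for sampling without replacement gives
$$\mathbb E\|\zeta_t\|^2\le2L^2\Big(\frac1b-\frac1n\Big)\eta_t^2+\mathbb E\|\xi_t\|^2.$$
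For $u\in\mathcal W$, convexity and smoothness imply
$$L_S(W_t)-L_S(u)\le\langle\nabla L_S(W_{t-1}),W_t-u\rangle+\frac H2\|W_t-W_{t-1}\|^2 .$$
Combining this with the optimality condition for the projection yields
$$\eta_t\big(L_S(W_t)-L_S(u)\big)\le\frac{\|W_{t-1}-u\|^2-\|W_t-u\|^2}2-\frac{1-\eta_tH}2\|W_t-W_{t-1}\|^2+\langle\zeta_t,W_t-u\rangle .$$
If $\eta_tH\le1/2$, the last two terms sum to at most $\|\zeta_t\|^2+\langle\zeta_t,W_{t-1}-u\rangle$. Let $u$ minimize $L_S$, take expectations, and sum over $t$. Jensen's inequality then gives the first claim.

For gradient descent, $\zeta_t=0$, and the last two terms are nonpositive when $\eta_tH\le1$. The same summation bounds the error of $\overline W$. Taking $u=W_{t-1}$ shows that $L_S(W_t)$ is nonincreasing in $t$, so the bound also holds for $W_T$. ∎
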